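# A SHORT PROOF OF THE EXCESS RISK BOUND FOR POSITIVE UNLABELLED MULTI-LABEL LEARNING

Claude

*Autonomous unpublished manuscript*

Teisseyre (2022) bounded the expected excess risk of a weighted empirical risk minimizer for positive unlabelled multi-label data under an $\ell_{2,1}$ constraint. For $K$ labels, $p$ features and $n$ observations, the bound has order $\sqrt{K\log(p)/n}$. We give a short, self-contained proof with an explicit constant. The idea is to trade the constraint for a quadratic penalty on each row of the parameter matrix. This separates the labels, and each label is then handled by two elementary lemmas. Neither the multi-label Rademacher complexity nor the strong convexity of matrix norms is needed. The losses may be non-convex and the labels may be arbitrarily dependent. We also show that one step of the original argument fails for dependent labels, so the new proof closes a gap as well.

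**Keywords:** positive and unlabelled data, multi-label classification, excess risk, group sparsity.

## 1. Introduction

**1.1. Problem description.** In positive unlabelled multi-label learning, an instance has $K$ binary targets, and only some of the positive ones are recorded. A missing record may therefore hide either value. One remedy is to charge an unlabelled example a weighted average of the losses for the two values. If the weights are the conditional probabilities of these values, the empirical risk is unbiased for the true risk.

Teisseyre (2022) minimizes this empirical risk over linear predictors whose parameter matrix lies in an $\ell_{2,1}$ ball of radius $\Lambda$. The main theorem of that paper (Theorem 2) says that, for $\rho$-Lipschitz losses and features bounded by $B$, the expected excess risk is

$$O\left(2\rho\Lambda B\sqrt{\frac{K\log(p)}{n}}\right). \tag{1}$$

Our goal is to prove (1) from first principles, with no additional assumptions.

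**1.2. Related work.** The original proof follows the multi-task analysis of Kakade *et al.* (2012) and has two main steps. First, symmetrization and contraction are invoked to bound the excess risk by a multiple of $\rho$ times a Rademacher complexity, which has an independent sign for each observation and each label. Second, a bound on this complexity is quoted from Kakade *et al.* (2012). That bound rests on the duality between strong convexity and smoothness, and on a smoothness theorem for group norms.

The first step is valid when the tasks have independent samples (Maurer, 2006; Maurer and Pontil, 2016, Section 2.2). In multi-label data all targets belong to the same observation, and the step can fail (see Section 4). The usual substitutes, applied directly, give bounds that are linear in $K$. The vector contraction inequality of Maurer (2016) involves the Euclidean Lipschitz constant $\rho\sqrt K$ of the summed loss, on top of the factor $\sqrt K$ in the complexity. Bounds based on the maximum norm (Lei *et al.*, 2019; Wu *et al.*, 2021) involve the Lipschitz constant $\rho K$. Treating each label separately with the full radius $\Lambda$ also costs a factor $K$. We are not aware of an earlier complete proof of (1) for dependent labels.

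The single-label tools we use are known. Lemma 1 is the two-point argument by which Meir and Zhang (2003) proved the contraction principle of Ledoux and Talagrand (1991), arranged so that it also performs the symmetrization. Keeping a penalty inside the supremum is the idea behind offset Rademacher complexities (Liang *et al.*, 2015). The closest version is that of Zhang (2023, Chapter 6), where the offset is a regularizer. Lemma 2 is a second-moment form of the maximal inequality of Massart (2000), and its proof follows Dümbgen *et al.* (2010). Both lemmas are proved in full below.

**1.3. Contribution.** We separate the labels before taking any expectation. By the triangle inequality, the rows $a_k$ of a matrix in the $\ell_{2,1}$ ball satisfy $\sum_k\|a_k\|_1^2\le\Lambda^2$. This relaxed constraint is additive, so a single Lagrange multiplier splits the problem into $K$ single-label problems. Their expectations add up whatever the dependence between the labels. The reduction takes two lines, and it removes both the multi-label contraction step and the convex analysis of matrix norms.

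Section 2 fixes the setting, and Section 3 proves the bound. Section 4 contains an example concerning the original argument and is not needed for the proof. Section 5 concludes.

## 2. Multi-label positive unlabelled learning

**2.1. Background.** Let $(\mathbf x,\mathbf y,\mathbf s)$ be a random triple with features $\mathbf x\in\mathbb R^p$, true targets $\mathbf y\in\{0,1\}^K$ and recorded labels $\mathbf s\in\{0,1\}^K$, where $s_k\le y_k$ for all $k$. From $n$ independent copies of the triple we observe $D=\{(\mathbf x^{(i)},\mathbf s^{(i)}):i=1,\dots,n\}$.

A parameter matrix $A\in\mathbb R^{K\times p}$ has rows $a_1,\dots,a_K$ and columns $A_1,\dots,A_p$. The loss and the risk are

$$l(u,y)=y\,l^+(u)+(1-y)\,l^-(u),\qquad R(A)=\sum_{k=1}^K E\,l(a_k^T\mathbf x,y_k).$$

Throughout, $l^+$ and $l^-$ are $\rho$-Lipschitz and $\|\mathbf x\|_\infty\le B$ almost surely. The constants $\rho$, $B$ and $\Lambda$ are positive.

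**2.2. Weighted empirical risk.** Let $w_k(\mathbf x)=P(y_k=0\mid s_k=0,\mathbf x)$ and $\pi_{ik}=(1-s_k^{(i)})\,w_k(\mathbf x^{(i)})\in[0,1]$. The weighted loss of a vector $a\in\mathbb R^p$ on observation $i$ and label $k$, denoted by $\tilde l$ in Teisseyre (2022), is

$$f_{ik}(a)=(1-\pi_{ik})\,l^+(a^T\mathbf x^{(i)})+\pi_{ik}\,l^-(a^T\mathbf x^{(i)}).$$

Define

$$\hat R(A)=\frac1n\sum_{k=1}^K\sum_{i=1}^n f_{ik}(a_k),\qquad \mathcal A=\Big\{A:\sum_{j=1}^p\|A_j\|_2\le\Lambda\Big\}.$$

Let $\hat A$ be any measurable minimizer of $\hat R$ over $\mathcal A$, and let $A^*$ minimize $R$ over $\mathcal A$. As in the original theorem, $\hat R$ uses the true weights $w_k$. It is therefore unbiased. This is Theorem 1 of Teisseyre (2022), which we prove for completeness.

**Theorem 1.** *For every $A$, we have $E\hat R(A)=R(A)$.*

*Proof.* Since $s_k=1$ forces $y_k=1$, we have $\pi_{ik}=P(y_k^{(i)}=0\mid\mathbf x^{(i)},s_k^{(i)})$. Hence $f_{ik}(a)=E[\,l(a^T\mathbf x^{(i)},y_k^{(i)})\mid\mathbf x^{(i)},s_k^{(i)}]$. Take expectations and sum. ∎

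A convex combination of $\rho$-Lipschitz functions is $\rho$-Lipschitz. Thus, with $v_i=\rho\,\mathbf x^{(i)}$,

$$|f_{ik}(a)-f_{ik}(b)|\le|(a-b)^Tv_i|,\qquad \|v_i\|_\infty\le\rho B. \tag{2}$$

## 3. Bounding the excess risk

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform random signs, independent of $D$, and put $S=\sum_i\epsilon_iv_i$. Maxima over vectors $a$ and $b$ are taken on $T=\{a\in\mathbb R^p:\|a\|_1\le\Lambda\}$. All functions involved are continuous and uniformly bounded on this compact set, so the maxima exist and are integrable.

The first lemma replaces one centred loss by a linear function.

**Lemma 1.** *For all $i,k$ and every non-random continuous function $g$ on $T$,*

$$E\max_a\big[g(a)+Ef_{ik}(a)-f_{ik}(a)\big]\le E\max_a\big[g(a)+2\epsilon_i\,a^Tv_i\big].$$

*Proof.* Write $f=f_{ik}$. Since $2(g+Ef-f)=E(g+2f)+(g-2f)$, we obtain

$$\begin{aligned}
2E\max(g+Ef-f)&\le E\max(g+2f)+E\max(g-2f)\\
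&=E\max_{a,b}\big[g(a)+g(b)+2f(a)-2f(b)\big]\\
&\le E\max_{a,b}\big[g(a)+g(b)+2(a-b)^Tv_i\big]\\
&=2E\max_a\big[g(a)+2\epsilon_i\,a^Tv_i\big].
\end{aligned}$$

The third line uses (2). The absolute value can be dropped there because $g(a)+g(b)$ is symmetric in $a$ and $b$. In the last step, the maxima over $a$ and over $b$ correspond to $\epsilon_i=1$ and $\epsilon_i=-1$. ∎

The second lemma controls the sum of these linear functions.

**Lemma 2.** *We have $E\|S\|_\infty^2\le 2n\rho^2B^2\log(2p)$.*

*Proof.* Condition on $D$, and let $m=(E\|S\|_\infty^2)^{1/2}$ and $t\ge0$. The function $u\mapsto\cosh(t\sqrt u)$ is convex on $[0,\infty)$, as its power series has non-negative coefficients. Jensen's inequality, the independence of the signs and the bound $\cosh z\le e^{z^2/2}$ give

$$\tfrac12e^{tm}\le\cosh(tm)\le E\cosh(t\|S\|_\infty)\le\sum_{j=1}^pE\cosh(tS_j)=\sum_{j=1}^p\prod_{i=1}^n\cosh(tv_{ij})\le p\,e^{nt^2\rho^2B^2/2}.$$

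Choose $t=m/(n\rho^2B^2)$ and take logarithms. ∎

We can now prove the main result.

**Theorem 2.** *If $\|\mathbf x\|_\infty\le B$ almost surely and $l^+$, $l^-$ are $\rho$-Lipschitz, then*

$$E\big[R(\hat A)-R(A^*)\big]\le E\max_{A\in\mathcal A}\big[R(A)-\hat R(A)\big]\le 2\rho\Lambda B\sqrt{\frac{2K\log(2p)}{n}}.$$

*Proof.* The first inequality holds because $E\hat R(\hat A)\le E\hat R(A^*)=R(A^*)$.

For the second, let $A\in\mathcal A$, and let $|A_j|$ be the vector of absolute values of the entries of $A_j$. The triangle inequality in $\mathbb R^K$ gives

$$\Big(\sum_{k=1}^K\|a_k\|_1^2\Big)^{1/2}=\Big\|\sum_{j=1}^p|A_j|\Big\|_2\le\sum_{j=1}^p\|A_j\|_2\le\Lambda. \tag{3}$$

In particular, every row lies in $T$. By Theorem 1 and (3), for any $\mu>0$,

$$n\big[R(A)-\hat R(A)\big]\le\mu\Lambda^2+\sum_{k=1}^KU_k,\qquad U_k=\max_a\Big[\sum_{i=1}^n\big(Ef_{ik}(a)-f_{ik}(a)\big)-\mu\|a\|_1^2\Big]. \tag{4}$$

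Fix $k$. For $i=1,\dots,n$ in turn, replace the $i$-th summand in $U_k$ by $2\epsilon_i\,a^Tv_i$. At each step the remaining terms, including the penalty, form a function $g$ that is independent of $(\mathbf x^{(i)},\mathbf s^{(i)},\epsilon_i)$. By Lemma 1, applied conditionally on the other observations and signs, no step decreases the expected maximum. Hence

$$EU_k\le E\max_a\big[2a^TS-\mu\|a\|_1^2\big]\le\frac{E\|S\|_\infty^2}{\mu}, \tag{5}$$

where we used $2a^TS\le2\|a\|_1\|S\|_\infty\le\mu\|a\|_1^2+\|S\|_\infty^2/\mu$. From (4), (5) and Lemma 2,

$$n\,E\max_{A\in\mathcal A}\big[R(A)-\hat R(A)\big]\le\mu\Lambda^2+\frac{2Kn\rho^2B^2\log(2p)}{\mu}.$$

Taking $\mu=\rho B\sqrt{2Kn\log(2p)}/\Lambda$ completes the proof. ∎

For $p\ge2$ we have $\log(2p)\le2\log p$, so (1) holds with implied constant 2. Theorem 2 also covers $p=1$, where the factor $\log p$ in (1) must be read as a positive constant.

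## 4. Example with dependent labels

The original proof passes through the multi-label Rademacher complexity

$$\mathcal R_D(\mathcal A)=\frac1nE_\epsilon\max_{A\in\mathcal A}\sum_{i=1}^n\sum_{k=1}^K\epsilon_i^k\,a_k^T\mathbf x^{(i)},$$

where all $nK$ signs $\epsilon_i^k$ are independent. It asserts, with $C=2$, that

$$E\big[R(\hat A)-R(A^*)\big]\le C\rho\,E\,\mathcal R_D(\mathcal A). \tag{6}$$

We show that (6) fails for every absolute constant $C$. A simpler estimate of $\mathcal R_D(\mathcal A)$ would therefore not complete that argument.

**4.1. Data set.** Let $n\ge2$, $K=n$, $p=2^{n-1}$ and $\Lambda=\sqrt n$. Draw $\mathbf x$ uniformly from $\{-1,1\}^p$ and, independently, a uniform sign $\eta$. Set $s_k=y_k=(1+\eta)/2$ for all $k$, so that $w_k\equiv1$. We use the logistic loss $l(u,y_k)=\phi(\eta u)$, where $\phi(u)=\log(1+e^{-u})$. Thus $\rho=B=1$.

**4.2. Results.** For these data, the two sides of (6) grow at different rates.

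**Proposition 1.** *In the above setting, $E[R(\hat A)-R(A^*)]\ge0.04\,n$, whereas $\mathcal R_D(\mathcal A)\le2.1\sqrt n$ for every $D$.*

*Proof.* Put $c_j=n^{-1}\sum_i\eta^{(i)}x_j^{(i)}$. The events $\{|c_j|=1\}$ are independent, and each has probability $1/p$. So with probability $(1-1/p)^{p-1}\ge1/e$ exactly one of them occurs, say for $j=j_0$. We work on this event.

For $A\in\mathcal A$, the average of the $n^2$ margins $\eta^{(i)}a_k^T\mathbf x^{(i)}$ is

$$h(A)=\frac1n\sum_jc_j\mathbf 1^TA_j\le\frac1{\sqrt n}\sum_j|c_j|\,\|A_j\|_2\le1.$$

We have $h(A)=1$ only for the matrix with $A_{j_0}=c_{j_0}\mathbf 1$ and all other columns zero, and all margins of this matrix equal 1. Since $\phi$ is convex and strictly decreasing, $\hat R(A)\ge n\phi(h(A))\ge n\phi(1)$, so this matrix is the unique minimizer $\hat A$. Consequently,

$$R(\hat A)-R(A^*)\ge R(\hat A)-R(0)=n\Big(\frac{\phi(1)+\phi(-1)}2-\log2\Big)>0.12\,n.$$

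The excess risk is always non-negative and $0.12/e>0.04$, which gives the first claim.

For the second claim, fix $D$ and let $Z_j\in\mathbb R^n$ have entries $Z_{kj}=\sum_i\epsilon_i^kx_j^{(i)}$. Then $\mathcal R_D(\mathcal A)=n^{-1/2}E\max_j\|Z_j\|_2$. With an independent standard normal variable $\gamma$,

$$Ee^{Z_{kj}^2/(4n)}=Ee^{\gamma Z_{kj}/\sqrt{2n}}\le Ee^{\gamma^2/4}=\sqrt2.$$

The entries of each $Z_j$ are independent, so Jensen's inequality yields

$$E\max_j\|Z_j\|_2^2\le4n\log\sum_jEe^{\|Z_j\|_2^2/(4n)}\le4n\log\big(p\,2^{n/2}\big)\le6n^2\log2.$$

Hence $\mathcal R_D(\mathcal A)\le\sqrt{6n\log2}\le2.1\sqrt n$. ∎

For the same data, Theorem 2 bounds the expected excess risk by $2n\sqrt{2\log2}<2.4\,n$. It is thus sharp up to a constant on this family.

## 5. Conclusions

We proved the excess risk bound of Teisseyre (2022) under its original assumptions, with an explicit constant. A triangle inequality and one Lagrange multiplier reduce the problem to a single label. This avoids the matrix machinery of the earlier proof, as well as the comparison (6), which can fail for dependent labels.

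The constraint entered only through (3). The bound therefore holds for every non-empty compact class of matrices with $\sum_k\|a_k\|_1^2\le\Lambda^2$. Like the original theorem, it concerns the true weights $w_k$. Estimated weights generally make the empirical risk biased, and controlling that bias is a separate problem.

## References

Dümbgen, L., van de Geer, S.A., Veraar, M.C. and Wellner, J.A. (2010). Nemirovski's inequalities revisited, *American Mathematical Monthly* **117**(2): 138–160.

Kakade, S.M., Shalev-Shwartz, S. and Tewari, A. (2012). Regularization techniques for learning with matrices, *Journal of Machine Learning Research* **13**: 1865–1890.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

Lei, Y., Dogan, Ü., Zhou, D.-X. and Kloft, M. (2019). Data-dependent generalization bounds for multi-class classification, *IEEE Transactions on Information Theory* **65**(5): 2995–3021.

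Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity, *Proceedings of the 28th Conference on Learning Theory*, arXiv:1502.06134.

Massart, P. (2000). Some applications of concentration inequalities to statistics, *Annales de la Faculté des Sciences de Toulouse* **9**(2): 245–303.

Maurer, A. (2006). Bounds for linear multi-task learning, *Journal of Machine Learning Research* **7**: 117–139.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities, *Proceedings of the 27th International Conference on Algorithmic Learning Theory*, arXiv:1605.00251.

Maurer, A. and Pontil, M. (2016). Bounds for vector-valued function estimation, arXiv:1606.01487.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms, *Journal of Machine Learning Research* **4**: 839–860.

Teisseyre, P. (2022). Joint feature selection and classification for positive unlabelled multi-label data using weighted penalized empirical risk minimization, *International Journal of Applied Mathematics and Computer Science* **32**(2): 311–322.

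Wu, L., Ledent, A., Lei, Y. and Kloft, M. (2021). Fine-grained generalization analysis of vector-valued learning, *Proceedings of the 35th AAAI Conference on Artificial Intelligence*, arXiv:2104.14173.

Zhang, T. (2023). *Mathematical Analysis of Machine Learning Algorithms*, Cambridge University Press, Cambridge.
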